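# The locality of decentralized orthonormalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kempe and McSherry showed how a network can compute an orthonormal basis for the span of the top $k$ eigenvectors of its own symmetric weighted adjacency matrix. Their running time is proportional to the mixing time, because they orthonormalize by summing over the whole network. We determine how far this cost can be reduced. We assume that the $k$th and $(k+1)$st largest absolute eigenvalues differ by a constant fraction of the norm, that the nodes know where this gap lies, and that the basis vectors may carry arbitrary labels.

Under these assumptions, the projection onto the eigenspace can be computed to constant accuracy in $O(1)$ rounds. We prove that an orthonormal basis, with small constant error and failure probability, requires $\Omega(k^{1/4})$ rounds, even on unweighted graphs of bounded degree and with unbounded messages. Conversely, $k^{1/4}\operatorname{polylog} n$ rounds suffice on every $n$-node network, whatever its diameter or mixing time, with messages of $O(k^2\log^2 n)$ real numbers. The upper bound counts communication only: local computation is unrestricted, and one local rule is obtained non-constructively. The exponent $1/4$ comes from real Bott periodicity.

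*Keywords:* Eigenvectors; Orthonormalization; Decentralized algorithm; Lower bound; Network decomposition; K-theory

## 1. Introduction

When a network analyzes its own adjacency matrix, some operations are much cheaper than others. Multiplying a vector by the matrix takes one exchange between neighbors. An inner product of two vectors involves every node, and in a large network, it can take a long time to compute.

The decentralized Orthogonal Iteration of Kempe and McSherry [1] alternates between these two kinds of operations. It multiplies $k$ vectors by the matrix, and then orthonormalizes them, using a Gram matrix accumulated by a simulated random walk. With a constant eigenvalue gap, their bound is essentially $O(\tau_{\mathrm{mix}}\log^2 n)$ rounds, where $\tau_{\mathrm{mix}}$ is the mixing time of the walk. The factor $\tau_{\mathrm{mix}}$, which can be polynomial in $n$, is due entirely to orthonormalization.

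There is a good reason to hope that this factor can be removed. Given a constant gap, the projection onto the top $k$ eigenvectors is close to a polynomial of constant degree in the matrix [2]. Each node can therefore approximate its row of the projection by inspecting a small neighborhood. It only remains for the nodes to agree on an orthonormal basis of a space that they already know. We ask how far information must travel for them to do so.

### 1.1. Our contributions

For a constant gap, the answer is $k^{1/4}$, up to factors polylogarithmic in $n$.

To isolate the cost of orthonormalization, we make two concessions to the algorithm. The nodes are told where the gap lies, and they may name the basis vectors by arbitrary labels instead of $1,\dots,k$. Otherwise, there are simple obstacles unrelated to orthonormalization. For instance, two heavy edges at the ends of a long path would have to determine which is heavier, or which of them supports vector number 1.

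Our lower bound (Theorem 1) states that even with these concessions, small constant error and failure probability require $\Omega(k^{1/4})$ rounds. The networks are unweighted, and have bounded degree, a constant gap, and $O(k)$ nodes. The bound allows unbounded messages and shared randomness.

Our upper bound (Theorem 2) shows that no network is substantially harder. With the same concessions, a gap $\gamma$ relative to the norm, and error $\epsilon$, the number of rounds is $O(k^{1/4}\gamma^{-1}\log^7(n/\epsilon))$. No assumption is made on the topology. The algorithm uses unrestricted local computation, and a local rule whose existence we prove without exhibiting it.

The two exponents agree for the following reason. In a four-dimensional torus of side $k^{1/4}$, a Chern number can prevent the basis vectors from all having small support. In the other direction, we reduce the problem to about $k$ points of the network. These can always be colored with four colors so that monochromatic clusters have diameter about $k^{1/4}$. The obstructions to patching bases together where two, three, or four colors meet lie in the groups $KO_7$, $KO_6$, and $KO_5$ of real K-theory, and all three vanish.

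### 1.2. Implications

Several applications in [1], such as the detection of weak ties, use only distances and inner products between the $k$-tuples held by nearby nodes. These are determined by entries of the projection, so they need no basis. A basis is needed when the network wants non-redundant orthonormal coordinates on the eigenspace. Our results separate the two tasks: for a known constant gap and small constant error, the first takes $O(1)$ rounds with unbounded messages, while the second can take $\Omega(n^{1/4})$.

### 1.3. Related work

Later work on decentralized eigenvector computation includes asynchronous [3] and accelerated [4] algorithms. Maus and de Vos [5] approximate eigenvalues with short messages, and prove a diameter lower bound for approximating the second Laplacian eigenvalue multiplicatively. We know of no earlier determination of the number of rounds needed for a basis in terms of $k$.

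In physics, localized orthonormal bases of spectral subspaces are called *Wannier bases*. Chern classes obstruct their existence [6], while for real periodic operators in dimension at most three they exist [7,8]. The role of Bott periodicity was explained by Kitaev [9]. Closest to our lower bound is the work of Hastings and Loring [10], who describe obstructions in finite systems, including real ones in dimension four. For non-periodic systems, see also [11–13]. Thus, the obstruction behind Lemma 5 is known, and the lattice model that we start from appears in [14]. Our contributions are the resulting round lower bound for unweighted graphs, and a matching decentralized algorithm for arbitrary graphs.

The algorithm borrows sampling by approximate leverage scores [15], ball growing and network decompositions [16,17], and symmetric orthonormalization [18]. Computing K-theory from a cover with few colors is an idea of Yu [19]. Splitting off a large diagonal part and using it to absorb extra dimensions is an idea from the theory of almost multiplicative maps [20].

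## 2. The problem and the algorithm

### 2.1. The model

The network is a connected graph on $n$ nodes, with distinct identifiers from $\{1,\dots,n^3\}$. The matrix $A$ is real and symmetric, and $a_{ij}=0$ when $i,j$ are distinct and non-adjacent. Node $i$ knows row $i$. In each synchronous round, it may send a message to each neighbor and perform arbitrary local computation. Algorithms may be randomized, and must work for every assignment of identifiers.

Order the eigenvalues so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. For $\gamma>0$, we say that $A$ has a *$(\theta,\gamma)$-gap at $k$* if

$$|\lambda_1|\le1,\qquad |\lambda_k|\ge\theta+\gamma,\qquad |\lambda_{k+1}|\le\theta .$$

Let $P$ be the projection onto the top $k$ eigenvectors. All nodes know $n,k,\theta,\gamma$, and the desired error $\epsilon\in(0,1/2)$.

Each node outputs a finite list of labels, with a non-zero real value for each. This defines a matrix $Q$, with a row for each node and a column for each label that occurs. Unlisted entries are zero. We call $Q$ an *$\epsilon$-basis* for $P$ if

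$$\|Q^TQ-I\|\le\epsilon\qquad\text{and}\qquad\|QQ^T-P\|\le\epsilon .$$

Comparing eigenvalues shows that an $\epsilon$-basis has exactly $k$ columns. As in the main theorem of [1], the columns need not be individual eigenvectors.

### 2.2. Local orthonormalization

Our algorithm starts from a redundant family of vectors with small support. It orthonormalizes most of them in separate groups, and spends some of the resulting vectors on repairing the seams between the groups. The details are given in Section 4.

**Algorithm 1.** LocalBasis

1. Sample $O(k\log n)$ *tokens*, each carrying a vector supported near its node. The matrix $V$ of these vectors satisfies $VV^T\approx P$.
2. Divide the tokens into separated *cores* and thin *shells*. Orthonormalize within each core, obtaining a matrix $U$.
3. Remove from the shell vectors their components along $U$, obtaining $W$. Color the shell tokens with four colors.
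4. Use the coloring to find $Y$ with $Y^TY\approx I$ and $YY^T\approx W^TW\oplus I$. Choose columns $U'$ of $U$ to supply the extra dimensions, and let $U''$ be the others. Set $Q_0=[\,[W,U']Y,\ U''\,]$.
5. Reduce the error of $Q_0$ to $\epsilon$.

Our main results are the following.

**Theorem 1.** *There are positive constants $c,\Delta,\theta,\gamma$ such that for infinitely many $k$, there is a connected unweighted graph with $O(k)$ nodes and maximum degree at most $\Delta$, with the following properties.*

1. *Its adjacency matrix, divided by $\Delta$, has a $(\theta,\gamma)$-gap at $k$.*
2. *Any algorithm that outputs a $\frac1{100}$-basis on this graph with probability at least $1-c$ takes at least $ck^{1/4}$ rounds, even with unbounded messages and shared randomness.*

**Theorem 2.** *In the model of Section 2.1, there is a randomized algorithm that, for every network and every $A$ with a $(\theta,\gamma)$-gap at $k$, outputs an $\epsilon$-basis with probability at least $1-1/n$ in*

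$$O\big(k^{1/4}\gamma^{-1}\log^7(n/\epsilon)\big)$$

*rounds. Each message consists of $O(k^2\log^2n)$ real numbers and identifiers.*

**Remark 3** *(Notation).* We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. We frequently use that $Z^TZ$ and $ZZ^T$ have the same non-zero eigenvalues.

## 3. Analysis of the lower bound

We first construct a graph whose top eigenspace has no basis with small supports. We then show that a fast algorithm would produce such a basis.

### 3.1. The graph

Consider matrices indexed by $\mathbb Z^4\times\{1,\dots,d\}$, and call the first component of an index its *site*. The Fourier transform turns a translation-invariant matrix of finite range into a smooth family of $d\times d$ matrices on $\mathbb T^4=(\mathbb R/2\pi\mathbb Z)^4$, its *symbol*. The spectrum of a Hermitian matrix of this kind is the union of the spectra of its symbol.

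For a smooth family $p$ of orthogonal projections over a closed oriented four-manifold, let

$$\nu(p)=-\frac1{8\pi^2}\int\operatorname{tr}\big(p\,(dp)^4\big)$$

be the integral of the second Chern character of its range bundle. We use the following standard facts [14,21].

- The number $\nu$ depends only on the isomorphism class of the bundle, and can be computed from the curvature of any connection.
- It is additive, vanishes for trivial bundles, and is unchanged by complex conjugation. Pulling back by a map multiplies it by the degree of the map.
- If $\Omega_1,\dots,\Omega_5$ are anticommuting Hermitian unitary $4\times4$ matrices, then the family $\frac12(I+\sum_jx_j\Omega_j)$ over $x\in S^4$ has $\nu=\pm1$.

Fix the prime $q=101$.

**Lemma 4.** *There is a translation-invariant simple graph $G_\infty$, with finitely many nodes per site and degrees at most $60q$, whose edges join equal or adjacent sites, and whose spectrum has absolute values in*

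$$[0,12q]\cup[16q,60q]. \tag{1}$$

*The symbol of the spectral projection $P_\infty$ for the second interval has rank $24$ and $\nu=\pm4$.*

**Proof.** Take the $\Omega_j$ to be tensor products of Pauli matrices, so that each row has one non-zero entry, from $\{\pm1,\pm i\}$. Define

$$v(\xi)=\Big(\sin\xi_1,\dots,\sin\xi_4,\ \sum_{j=1}^4\cos\xi_j-3\Big),\qquad h(\xi)=2\sum_{j=1}^5v_j(\xi)\Omega_j .$$

With $u_j=1-\cos\xi_j$, we have $\|v\|^2=1+2\sum_{i<j}u_iu_j\in[1,49]$. Hence, $h(\xi)$ has two eigenvalues in $[2,14]$ and two in $[-14,-2]$. Under the map $v/\|v\|$, the point $(0,0,0,0,1)$ has the single regular preimage $\xi=0$. This map therefore has degree $\pm1$, and the positive spectral projection of $h$ has $\nu=\pm1$.

The function $h$ is the symbol of a nearest-neighbor Hermitian matrix $A_0$ with Gaussian integer entries. We make it real, then non-negative, then unweighted. First, let

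$$S=\begin{pmatrix}\operatorname{Re}A_0&-\operatorname{Im}A_0\\ \operatorname{Im}A_0&\operatorname{Re}A_0\end{pmatrix}.$$

This symmetric integer matrix has absolute row sums at most $6+8\cdot2=22$. Its symbol is equivalent, by a constant unitary, to $h(\xi)\oplus\overline{h(-\xi)}$. Since $\xi\mapsto-\xi$ preserves the orientation of $\mathbb T^4$, the positive projection has rank 4 and $\nu=\pm2$.

Write $S=S_+-S_-$, with $S_\pm$ the entrywise positive and negative parts, and set

$$A_1=\begin{pmatrix}S_++26I&S_-+12I\\S_-+12I&S_++26I\end{pmatrix},\qquad A_2=A_1\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

On vectors $(x,x)$, the matrix $A_1$ acts as $S_++S_-+38I$, with spectrum in $[16,60]$. These vectors contribute a trivial bundle of rank 8. On vectors $(x,-x)$, it acts as $S+14I$, with spectrum in $[0,12]\cup[16,28]$. Thus, $A_2$ is a non-negative integer matrix with zero diagonal and row sums at most 60. Its spectrum has absolute values in $[0,12]\cup[16,60]$, and its top projection has rank 24 and $\nu=\pm4$.

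Finally, replace each index $u$ by the nodes $(u,x,y)$ with $x,y\in\mathbb F_q$. Join $(u,x,y)$ to $(u',x',y')$ when $y+y'-xx'$ is one of the first $(A_2)_{uu'}$ residues modulo $q$.

For a fixed residue $t$, the relation $y+y'-xx'=t$ has a symmetric $q$-regular matrix $B_t$. Counting common neighbors gives $B_t^2=\mathbf1\mathbf1^T+qI-D$, where $D\succeq0$ has a one for each pair with equal $x$. So $B_t$ has norm at most $\sqrt q$ on $\mathbf1^\perp$. The new adjacency matrix therefore acts as $qA_2$ on vectors depending only on $u$, and has norm at most $60\sqrt q\le12q$ on their orthogonal complement. □

### 3.2. Absence of a localized basis

Let $N$ be a large multiple of 32, and let $G_N$ be the quotient of $G_\infty$ by $N\mathbb Z^4$. Its eigenvalues are those of the symbol at the points of $(2\pi/N)\mathbb Z^4$. They satisfy (1), and the top projection $P_N$ has rank $24N^4$. We measure distances between sites in the $\ell_\infty$ metric of the torus.

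**Lemma 5.** *For large $N$, there is no $\frac1{20}$-basis for $P_N$ in which the support of every column has diameter at most $N/8$.*

**Proof.** Suppose that $Q$ is one, and assign each column to a site in its support. A matrix whose rows and columns are assigned to sites has *range* $r$ if its entries vanish between sites at distance greater than $r$. Such a matrix $X$, with $r\le N/4$, has a unique $N\mathbb Z^4$-periodic lift $\widetilde X$ of range $r$. Lifting respects sums and transposes, and it respects products when the ranges add up to at most $N/4$.

We claim that $\|\widetilde X\|\le4\|X\|$. Tile $\mathbb Z^4$ by cubes $C$ of side $N/2$, and let $C^+$ be the concentric cube of side $N$. The rows of $\widetilde X$ in $C$ are supported in $C^+$. As $C^+$ maps bijectively to the torus, they form a submatrix of $X$. Each site lies in 16 of the $C^+$, so

$$\|\widetilde Xz\|^2\le\|X\|^2\sum_C\big\|z|_{C^+}\big\|^2=16\|X\|^2\|z\|^2 .$$

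Choose a polynomial that is within $1/100$ of 0 for $|x|\le12q$, and within $1/100$ of 1 for $16q\le|x|\le60q$. For large $N$, its degree is at most $N/4$. Its value at the adjacency matrix of $G_N$ then lifts to its value at that of $G_\infty$. It follows that

$$\|\widetilde Q^T\widetilde Q-I\|\le\tfrac15,\qquad\|\widetilde Q\widetilde Q^T-P_\infty\|\le4\big(\tfrac1{20}+\tfrac1{100}\big)+\tfrac1{100}=\tfrac14 .$$

Take the Fourier transform with respect to $N\mathbb Z^4$. We obtain smooth families $Q(\zeta)$ and $P(\zeta)$ that satisfy the same bounds at each $\zeta\in\mathbb T^4$, with adjoints in place of transposes.

We show that $P(\zeta)Q(\zeta)$ is an isomorphism onto the range of $P(\zeta)$, omitting $\zeta$ from the notation. If $y=Qx$ and $Py=0$, then $\frac45\|y\|\le\|QQ^*y\|\le\frac14\|y\|$, so $y=0$ and $x=0$. The map is onto because $PQQ^*$ is within $1/4$ of the identity on the range of $P$. Hence, the range bundle of $P(\zeta)$ is trivial.

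On the other hand, its fiber at $\zeta$ is the direct sum of the fibers of the bundle of Lemma 4 at all $\xi$ with $N\xi=\zeta$. In other words, it is the direct image of that bundle under an orientation-preserving covering. For the direct sum connection, the Chern character form is the sum of the forms on the sheets. Its integral is thus still $\pm4$, a contradiction. □

### 3.3. From supports to rounds

Lemma 5 does not yet bound the number of rounds, since distant nodes might use the same label without communicating. To rule this out, we use two copies of the torus.

**Proof of Theorem 1.** Order the nodes of $G_N$ so that consecutive nodes have equal or adjacent sites. Take two copies of $G_N$ and $2N$ new nodes. Add the missing edges of the path that visits the first copy in this order, then the new nodes, and then the second copy in reverse order. The resulting graph is connected, has degrees at most $\Delta=60q+2$, and has an automorphism exchanging its two halves.

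Let $k=48N^4$ and $\epsilon=1/100$. The added edges form a matrix of norm at most 2. Before scaling by $\Delta$, we therefore have $|\lambda_k|\ge16q-2$ and $|\lambda_{k+1}|\le12q+2$, which proves the first claim. The Davis–Kahan $\sin\Theta$ theorem [22] bounds the change in the projection by the norm of the perturbation divided by the separation:

$$\|P-P_N\oplus0\oplus P_N\|\le\frac2{4q-2}<\epsilon. \tag{2}$$

Suppose that an algorithm runs for $T\le N/32$ rounds and succeeds with probability at least $1-c$. Draw the identifiers independently and uniformly, and let a node that sees a repeated identifier output nothing. Fix the shared random bits so that the remaining failure probability is at most $\alpha=c+1/n$.

Let $\omega_1,\omega_2,\omega_3$ be independent samples of the identifiers and private random bits of one half. The output on a copy of $G_N$ depends only on the sample in its half, and in the same way for both halves. Write $Q_i$ for this output under $\omega_i$, and $\Lambda_i$ for its set of labels. Let $X_i=Q_i^TQ_i$, padded with zeros for all other labels. For a set $\Lambda$ of labels, $I_\Lambda$ denotes the corresponding diagonal projection.

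Consider the run with $\omega_i$ and $\omega_j$ on the two halves. If it succeeds, then by (2), $\|Q_iQ_i^T-P_N\|\le2\epsilon$, and the rows of the new nodes form a matrix of squared norm at most $2\epsilon$. So $X_i+X_j$ is within $3\epsilon$ of the identity on all labels of the run. In particular, each such label is in $\Lambda_i\cup\Lambda_j$, and

$$\|X_i+X_j-I_{\Lambda_i\cup\Lambda_j}\|\le3\epsilon. \tag{3}$$

With probability at least $1-3\alpha$, the runs for all three pairs succeed. Then

$$\big\|2X_1-\big(I_{\Lambda_1\cup\Lambda_2}+I_{\Lambda_1\cup\Lambda_3}-I_{\Lambda_2\cup\Lambda_3}\big)\big\|\le9\epsilon .$$

A label in $\Lambda_1\cap\Lambda_2$ would give the diagonal matrix in parentheses an entry 1, and hence give $X_1$ an eigenvalue within $4.5\epsilon$ of $1/2$. But all eigenvalues of $X_1$ are within $2\epsilon$ of 0 or 1. Thus, with probability at least $1-3\alpha$, the sets $\Lambda_1,\Lambda_2$ are disjoint, and by (3), $Q_1$ is a $3\epsilon$-basis for $P_N$.

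Now, divide the torus into $16^4$ cubes of side $N/16$. Two cubes $C,C'$ that do not touch are more than $2T$ apart, so their outputs are independent. Their joint distribution is therefore unchanged if $C$ uses $\omega_1$ and $C'$ uses $\omega_2$. By the previous paragraph, they share a label with probability at most $3\alpha$.

For small $c$ and large $N$, we have $3\alpha(1+16^8)<1$. There is then an outcome in which $Q_1$ is a $3\epsilon$-basis for $P_N$, and only touching cubes share labels. All of its columns have supports of diameter at most $N/8$, contradicting Lemma 5. Hence, $T>N/32=\Omega(k^{1/4})$. □

## 4. Analysis of the algorithm

We begin with the rule used in Step 4, since it determines the constants in the other steps.

### 4.1. Patching with four colors

A *configuration of level $s$* consists of a finite non-empty set $X\subset\mathbb N$, a real symmetric $X\times X$ matrix $H$, and, for each color $c\in\{1,2,3,4\}$, a function $f_c:X\to[0,1]$ and a partition of $X$ into *$c$-blocks*. Regarding $f_c$ as a diagonal matrix, we require:

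- **(C1)** $\|H^2-H\|\le1/s$, and $\|Hf_c-f_cH\|\le1/s$ for all $c$.
- **(C2)** $\max_cf_c(x)=1$ for all $x$.
- **(C3)** If $f_c(x)>0$ and $H_{xy}\ne0$, then $x$ and $y$ lie in the same $c$-block.

Two points are *linked* if they share a block of some color. The *$t$-view* of $x$ consists of $s$, $x$, and the restriction of the configuration to the points within $t$ links of $x$.

**Lemma 6.** *There are absolute positive integers $s,m,t$, and an assignment of a real matrix $Y$ to each configuration of level $s$, with the following properties. The rows of $Y$ are indexed by $X\times\{0,\dots,m\}$, and its columns have labels in $X\times\mathbb N$.*

1. *$\|Y^TY-I\|\le\frac1{100}$ and $\|YY^T-H\oplus I_{m|X|}\|\le\frac1{100}$.*
2. *The rows $(x,\cdot)$ are determined by the $t$-view of $x$. Their non-zero entries have labels $(y,\cdot)$ with $y$ within $t$ links of $x$.*

For the proof, we form a $C^*$-algebra out of local algorithms. A *rule* assigns to every configuration, of every level, a real $X\times X$ matrix. We require that these matrices have uniformly bounded norm, and that for some fixed $t$, row $x$ is supported within $t$ links of $x$ and is determined by the $t$-view of $x$. Sums, products, and transposes of rules are rules. Both $f_c$ and, by (C2) and (C3), $H$ are rules.

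Give a rule $Z$ the seminorm

$$\limsup_{s\to\infty}\ \sup\{\|Z(\mathcal C)\|:\mathcal C\text{ has level }s\}.$$

Dividing by the null space and completing yields a unital real $C^*$-algebra $\mathcal B$. The norms of matrices over $\mathcal B$ are given by the same formula. By (C1), $H$ defines a projection $p\in\mathcal B$ that commutes with all $f_c$.

For a non-empty set $J$ of colors, call a rule *$J$-diagonal* if its $(x,y)$ entry vanishes unless $x,y$ share a $c$-block for every $c\in J$. Let $\mathcal B_J\subseteq\mathcal B$ be the closure of these rules. Then $\mathcal B_J\subseteq\mathcal B_{J'}$ whenever $J'\subseteq J$.

A matrix of $J$-diagonal rules is block diagonal for the common refinement of the partitions in $J$. Applying a fixed function with bounded values to each diagonal block gives another matrix of $J$-diagonal rules, because all points of a block are linked. We refer to this as working *block by block*.

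We use the following facts about the K-theory of real $C^*$-algebras [23]. The functors $KO_j$, for $j\in\mathbb Z/8$, are additive and homotopy invariant. For a closed ideal $\mathcal I\subseteq\mathcal A$, the sequence $KO_j(\mathcal I)\to KO_j(\mathcal A)\to KO_j(\mathcal A/\mathcal I)$ is exact. There are natural isomorphisms

$$KO_j\big(C_0(\mathbb R^d,\mathcal A)\big)\cong KO_{j+d}(\mathcal A). \tag{4}$$

For unital $\mathcal A$, the group $KO_0(\mathcal A)$ is the Grothendieck group of projections in matrices over $\mathcal A$, where $ww^*$ is identified with $w^*w$. By [24, Theorem 7.1], the classes in $KO_5(\mathcal A)$, $KO_6(\mathcal A)$, and $KO_7(\mathcal A)$ are represented, respectively, by

1. unitaries in $M_d(\mathcal A)\otimes\mathbb H$, where $\mathbb H$ denotes the quaternions;
2. skew-adjoint unitaries in $M_d(\mathcal A)\otimes\mathbb H$;
3. unitaries $a+ib\in M_d(\mathcal A)\otimes\mathbb C$, with $a,b\in M_d(\mathcal A)$ self-adjoint.

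In each case, the class is constant along paths, and zero has a representative for each $d$.

**Lemma 7.** *For every non-empty $J$, we have $KO_5(\mathcal B_J)=KO_6(\mathcal B_J)=KO_7(\mathcal B_J)=0$.*

**Proof.** We show that for each $d$, the unitaries of each type form a path-connected set. Let $u$ be one of them. Approximate it within $1/10$ by a matrix $Z$ of $J$-diagonal rules. By symmetrizing, we may assume that $Z$ has the linear symmetry of the type.

At all large levels, every block of $Z$ satisfies $\|Z^*Z-I\|\le1/4$. Replace each block satisfying this bound by its polar part $Z(Z^*Z)^{-1/2}$, which has the same symmetry. Replace every other block by $I$, or by $iI$ for type 2. The result $u'$ has blocks that are exact unitaries of the given type, and $\|u-u'\|<1$. The segment from $u$ to $u'$ consists of invertible elements, and its polar parts form a path of the given type.

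By the spectral theorem, finite matrices of the three types can be written as

$$e^{Z'},\qquad e^{Z'}(iI)e^{-Z'},\qquad e^{iZ'},$$

respectively, with $\|Z'\|\le\pi$. Here, $Z'$ is quaternionic and skew-adjoint in the first two cases, and real symmetric in the third. Choose $Z'$ block by block. Scaling $Z'$ to zero connects $u'$ to $I$, $iI$, or $I$, respectively. □

**Proof of Lemma 6.** Let $\mathcal Z=\mathbb R^4/\mathbb R(1,1,1,1)\cong\mathbb R^3$, with the norm $|z|=\max_cz_c-\min_cz_c$. Let $J(z)$ be the set of colors at which $z$ attains its maximum. The set $\mathcal Z_J=\{z:J(z)=J\}$ is homeomorphic to $\mathbb R^{4-|J|}$. Define

$$\mathcal E=\{\varphi\in C_0(\mathcal Z,\mathcal B):\ \varphi(z)\in\mathcal B_{J(z)}\text{ for all }z\}.$$

Let $\mathcal E_j$ be the ideal of functions that vanish wherever $|J(z)|>j$. Then $\mathcal E_0=0$ and $\mathcal E_4=\mathcal E$, and restriction gives

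$$\mathcal E_j/\mathcal E_{j-1}\cong\bigoplus_{|J|=j}C_0(\mathcal Z_J,\mathcal B_J). \tag{5}$$

Indeed, the restrictions vanish at infinity because the boundary of $\mathcal Z_J$ lies in strata with larger $J$, and the kernel is $\mathcal E_{j-1}$. For surjectivity, note that $\mathcal Z_J$ is closed in the open set $\{z:J(z)\subseteq J\}$. A compactly supported real function on $\mathcal Z_J$ extends to one on this open set, and the product of the extension with any element of $\mathcal B_J$ lies in $\mathcal E_j$. So the image is dense, and the image of a $*$-homomorphism is closed.

By (4) and Lemma 7, the group $KO_5$ of (5) is $\bigoplus_JKO_{9-j}(\mathcal B_J)=0$ for $j=2,3,4$. By exactness,

$$KO_5(\mathcal E_1)\to KO_5(\mathcal E)\quad\text{is onto.} \tag{6}$$

Next, we show that $[p]$ lies in the image of

$$KO_5(\mathcal E)\to KO_5\big(C_0(\mathcal Z,\mathcal B)\big)\cong KO_0(\mathcal B). \tag{7}$$

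Let $\mathcal O=\{z:|z|<1\}$, and regard $f(x)=(f_1(x),\dots,f_4(x))$ as a point of $\mathcal Z$. For a real function $g\in C_0(\mathcal O)$, extended by zero, and for $u\in[0,1]$, let $g(z-uf)$ be the diagonal rule with entries $g(z-uf(x))$. It is a uniform limit of polynomials in the $f_c$, and so commutes with $p$. As $g$ is uniformly continuous, the formula

$$\Phi_u(g)(z)=g(z-uf)\,p$$

defines a homotopy of $*$-homomorphisms $\Phi_u:C_0(\mathcal O)\to C_0(\mathcal Z,\mathcal B)$. The inclusion $C_0(\mathcal O)\to C_0(\mathcal Z)$ is a homotopy equivalence, and $\Phi_0(g)=g\,p$. By naturality of (4), $[p]$ is in the image of the map induced by $\Phi_0$, and hence of the map induced by $\Phi_1$.

It remains to check that $\Phi_1$ takes values in $\mathcal E$. Suppose that $g(z-f(x))\ne0$ and $c\in J(z)$. By (C2), some $c'$ has $f_{c'}(x)=1$. As $z_c\ge z_{c'}$,

$$1-f_c(x)\le\big(z_c-f_c(x)\big)-\big(z_{c'}-f_{c'}(x)\big)\le|z-f(x)|<1 .$$

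So $f_c(x)>0$. By (C3), the rule $g(z-f)H$ is $J(z)$-diagonal. This proves that $[p]$ is in the image of (7).

Now, $\mathcal E_1=\bigoplus_cC_0(\mathcal Z_{\{c\}},\mathcal B_{\{c\}})$, and the inclusion of the $c$th summand factors through $C_0(\mathcal Z,\mathcal B_{\{c\}})$. By (6), $[p]$ is a sum of classes coming from the four groups $KO_0(\mathcal B_{\{c\}})$. Each is the class of a projection $e_c$ minus that of an identity matrix. After adding a further identity matrix to $e_1$, we obtain an integer $m\ge1$ and a rectangular matrix $w$ over $\mathcal B$ with

$$ww^*=p\oplus1_m,\qquad w^*w=e_1\oplus e_2\oplus e_3\oplus e_4 .$$

Approximate $w$ by a matrix $Y_0$ of rules. Approximate each $e_c$ by a symmetric matrix of $\{c\}$-diagonal rules, and round its eigenvalues to 0 or 1 block by block. Let $E$ be the direct sum of the four results. If the approximations are close enough, there is a level $s$ at which every configuration satisfies

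$$\|Y_0Y_0^T-H\oplus I\|\le\tfrac1{200},\qquad\|Y_0^TY_0-E\|\le\tfrac1{200}.$$

Choose an orthonormal basis for the range of each block of $E$, as a fixed function of that block. Label each basis vector by the least point of its block and an integer encoding its color and position. These vectors form a matrix $O$ with $O^TO=I$ and $OO^T=E$. Let $Y=Y_0O$. Then $\|Y^TY-I\|\le1/200$, and

$$\|YY^T-Y_0Y_0^T\|=\|(I-E)Y_0^TY_0(I-E)\|\le\tfrac1{200}.$$

This proves the first property. The second holds because $Y_0$ and $E$ consist of finitely many rules. □

With a fifth color, the argument would require $KO_4$ to vanish as well, whereas $KO_4(\mathbb R)=\mathbb Z$. This is the point at which the exponent is decided.

### 4.2. Sampling the tokens

Fix $s,m,t$ from Lemma 6. We may assume that $n$ exceeds a large constant, since otherwise every node can collect $A$. "With high probability" means with probability at least $1-n^{-2}$. For a large constant $C$, set

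$$\eta=\frac1{1000s},\qquad L=\lceil C\eta^{-2}\log n\rceil,\qquad\tau=\frac1{6L},\qquad\kappa=12kL,\qquad\delta=\frac{\epsilon}{n^4}.$$

By Jackson's theorem, some polynomial of degree $O(1/\gamma)$ maps $[-1,1]$ into $[0,1]$, is at most $1/4$ for $|x|\le\theta$, and is at least $3/4$ for $\theta+\gamma\le|x|\le1$. Compose it with the polynomial $u\mapsto\Pr[\mathrm{Bin}(d,u)>d/2]$, for $d=O(\log(1/\delta))$, and evaluate at $A$. This gives a symmetric matrix $F$, commuting with $P$, such that $\|F-P\|\le\delta$. It is a polynomial in $A$ of degree at most

$$\ell=O\big(\gamma^{-1}\log(n/\epsilon)\big).$$

Multiplication by $F$ takes $\ell$ rounds, and enlarges supports by at most $\ell$.

**Lemma 8.** *In $O(\ell)$ rounds, the nodes can create tokens $a$ with vectors $v_a\in\mathbb R^n$, each supported within distance $\ell$ of the node of its token. With high probability, there are at most $\kappa$ tokens, and the matrix $V$ with columns $v_a$ satisfies*

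$$\frac1{3L}\le\|v_a\|^2\le\frac1L,\qquad\|VV^T-P\|\le\eta,\qquad\|(I-P)V\|^2\le\eta^2\tau .$$

**Proof.** Let $F_i$ be column $i$ of $F$, and $\mu_i=\|F_i\|^2$. Then $\mu_i\le4/3$ and $\sum_i\mu_i\le2k$. The nodes multiply $O(\log n)$ random sign vectors by $F$. By the Johnson–Lindenstrauss lemma for random signs [25], this gives every node $i$ an estimate $\hat\mu_i\in[\mu_i,3\mu_i]$, except with probability $n^{-3}$. We condition on these estimates.

Node $i$ performs $4L$ independent trials with success probability $\hat\mu_i/4$. Each success creates a token with vector $F_i/\sqrt{L\hat\mu_i}$, named by an integer encoding the identifier and the trial number. One more multiplication by $F$ gives each node its row of $V$.

The bounds on $\|v_a\|$ are immediate, and $\mathbb E[VV^T]=F^2$. The centered contributions of the trials to $VV^T$ have norm at most $1/L$, and their total variance has norm at most $2/L$. By the matrix Bernstein inequality [26],

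$$\Pr\big[\|VV^T-F^2\|>\eta/2\big]\le2n\,e^{-\Omega(\eta^2L)} .$$

Also, $\|F^2-P\|\le3\delta\le\eta/2$. The expected number of tokens is at most $6kL$, so a Chernoff bound gives the claim about their number. Finally, $\mathbb E\|(I-P)V\|_F^2=\operatorname{tr}((I-P)F^2)\le n\delta^2$, and Markov's inequality gives the last bound. □

From now on, we assume that the conclusions of Lemma 8 hold. We write $\Gamma_r$ for the graph that joins tokens whose nodes are at distance at most $r$.

### 4.3. Cores and shells

The next lemma is the standard ball-growing argument [16,17].

**Lemma 9.** *Let $\Gamma$ be a graph with at most $n^2$ vertices, and $0<\beta\le1$. In $O(\beta^{-1}\log^3n)$ rounds of $\Gamma$, with high probability, its vertices can be partitioned into cores $C_j$ and shells $S_j$ such that no edge joins different cores, $|S_j|\le\beta|C_j|$, and each $C_j\cup S_j$ has diameter $O(\beta^{-1}\log n)$.*

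**Proof.** Sequentially, choose a remaining vertex, and grow a ball around it in the remaining graph until the next layer is at most $\beta$ times as large as the ball. Remove the ball as a core, and the layer as its shell. As the ball grows by a factor of $1+\beta$ at each earlier step, both lie within distance $b=O(\beta^{-1}\log n)$ of the center.

To decentralize this process, apply the algorithm of Linial and Saks [17] to the power $\Gamma^{2b}$. In $O(\log^2n)$ rounds of that graph, it finds with high probability a partition into $O(\log n)$ classes. Each class consists of mutually non-adjacent clusters, whose vertices are within distance $O(\log n)$ of each other in $\Gamma^{2b}$. Process the classes in turn, letting each cluster simulate the sequential process with its remaining vertices as centers. Clusters of the same class work on disjoint sets, so the result is that of a sequential run. □

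In Step 2, we apply Lemma 9 to $\Gamma_{2\ell}$ with $\beta=1/(12mL)$. Let $V_j$ consist of the vectors of the core $C_j$. Let the columns of $U_j$ be an orthonormal basis of eigenvectors of $V_jV_j^T$ for its eigenvalues greater than $\tau$. Vectors from different cores have disjoint supports, so $U=[U_1,U_2,\dots]$ has orthonormal columns. Let $X$ be the set of shell tokens, $V_X$ the matrix of their vectors, and

$$\Pi=UU^T,\qquad W=(I-\Pi)V_X,\qquad H=W^TW .$$

**Lemma 10.** *These matrices have the following properties.*

1. *$U_j$ has at least $m|S_j|$ columns.*
2. *$\|WW^T+\Pi-P\|\le5\eta$, and $\|H^2-H\|\le6\eta$.*
3. *For a known $\rho=O(\ell\log^2n)$, column $x$ of $W$ is supported within distance $\rho/2$ of $x$, and the columns of $U_j$ are supported within distance $\rho/2$ of each token of $C_j\cup S_j$.*

**Proof.** (1) Let $U_j$ have $u_j$ columns. The matrix $V_jV_j^T$ has rank at most $|C_j|$ and norm at most 2, so

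$$\frac{|C_j|}{3L}\le\operatorname{tr}(V_jV_j^T)\le2u_j+\tau|C_j| .$$

Hence, $u_j\ge|C_j|/(12L)\ge m|S_j|$.

(2) Let $M=\sum_jV_jV_j^T$. Then $\Pi$ is the spectral projection of $M$ above $\tau$. Thus, $\|(I-\Pi)M(I-\Pi)\|\le\tau\le\eta$, and $\tau\Pi\preceq M\preceq VV^T$. The latter, with Lemma 8, gives $\|(I-P)\Pi\|\le\eta$. Therefore,

$$(I-\Pi)P(I-\Pi)-(P-\Pi)=\Pi(I-P)+(I-P)\Pi-\Pi(I-P)\Pi$$

has norm at most $3\eta$. As $WW^T=(I-\Pi)(VV^T-M)(I-\Pi)$, the first bound follows. The ranges of $W$ and $\Pi$ are orthogonal, so the eigenvalues of $H$ are within $5\eta$ of 0 or 1. This gives the second bound.

(3) Each set $C_j\cup S_j$ has diameter $O(\ell L\log n)$ in the network. The columns of $U_j$ are combinations of the vectors of $C_j$, and $\Pi v_x$ involves only cores within distance $2\ell$ of $x$. □

### 4.4. Assembling the basis

**Proof of Theorem 2.** If $X$ is empty, we take $Q_0=U$ and proceed to the error reduction. Otherwise, we build a configuration on $X$.

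*The coloring.* Let $r=(8s+1)\rho$. For $c=1,2,3$, apply Lemma 9 with $\beta=\kappa^{-1/4}$ to the subgraph of $\Gamma_r$ induced by the uncolored tokens of $X$, and give the cores color $c$. Each application leaves at most a $\beta$ fraction uncolored. At most $\beta^3\kappa=\kappa^{1/4}$ tokens remain, and they receive color 4. Every monochromatic connected subgraph of $\Gamma_r$ now has network diameter at most

$$R=O\big(r\kappa^{1/4}\log n\big).$$

For the first three colors, this is because it lies in one core. For the fourth, it is because it has at most $\kappa^{1/4}$ tokens.

*The configuration.* Let $\Gamma$ be the subgraph of $\Gamma_\rho$ induced by $X$. By Lemma 10, the off-diagonal entries of $H$ are supported on the edges of $\Gamma$. Let $d_c(x)$ be the distance in $\Gamma$ from $x$ to color $c$, possibly infinite, and define

$$f_c(x)=\max\Big\{0,\ 1-\frac{d_c(x)}{4s}\Big\}.$$

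The $c$-blocks are the components obtained by keeping only those edges of $\Gamma$ that have an endpoint with $f_c>0$. Conditions (C2) and (C3) hold by construction.

For (C1), we have $\|H^2-H\|\le6\eta\le1/s$. Moreover, $H$ is block tridiagonal with respect to the level sets of $d_c$. Hence, $Hf_c-f_cH$ consists of two block off-diagonals, each of norm at most $\|H\|/(4s)\le1/(2s)$. So the configuration has level $s$.

In a $c$-block with more than one token, every token is within network distance $4s\rho$ of a token of color $c$. For neighbors in $\Gamma$, these tokens of color $c$ are within distance $r$ of each other. They thus all lie in one monochromatic component of $\Gamma_r$, and the block has network diameter at most $R+r$. Consequently, the matrix $Y$ of Lemma 6 can be computed in $O(R)$ rounds.

*Supplying the extra dimensions.* To each pair $(x,h)$ with $x\in S_j$ and $1\le h\le m$, assign a distinct column of $U_j$, in a fixed order. There are enough columns by Lemma 10. Let $U'$ consist of the assigned columns and $U''$ of all others, and define

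$$Z=[W,U'],\qquad Q_0=[ZY,\ U''].$$

The columns of $ZY$ keep their labels from $Y$. A column of $U''$ is labeled by the least token of its core and an index. Each column is supported within distance $O(R)$ of the token in its label, which we call its *owner*.

Since $U^TW=0$, we have exactly $Z^TZ=H\oplus I$. Therefore,

$$Q_0Q_0^T-(WW^T+\Pi)=Z(YY^T-Z^TZ)Z^T+(ZZ^T)^2-ZZ^T .$$

The right-hand side has norm at most $2/100+6\eta$. By Lemma 10, $\|Q_0Q_0^T-P\|\le2/100+11\eta\le1/20$. Similarly, $Q_0^TQ_0=(Y^TZ^TZY)\oplus I$, and

$$\|Y^TZ^TZY-I\|\le\frac{\|Y\|^2}{100}+\|(Y^TY)^2-I\|\le\frac1{20}.$$

So $Q_0$ is a $\frac1{20}$-basis. In particular, it has $k$ columns.

*Reducing the error.* Let $K=Q_0^TPQ_0$. Then

$$\|K-I\|\le\frac{\|Q_0\|^2}{20}+\|(Q_0^TQ_0)^2-I\|\le\frac16,$$

so $Q_*=PQ_0K^{-1/2}$ is an exact orthonormal basis for the range of $P$. The network computes

$$Q_1=FQ_0,\qquad K_1=Q_1^TQ_1,\qquad Q=Q_1\chi(K_1),$$

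where $\chi$ is the Taylor polynomial of $x^{-1/2}$ at 1, of degree $O(\log(1/\epsilon))$. Both $\|Q_1-PQ_0\|$ and $\|K_1-K\|$ are $O(\delta)$. In particular, $\|K_1-I\|\le1/4$, so the series converges geometrically, and $\|K_1^{-1/2}-K^{-1/2}\|=O(\delta)$. For a suitable degree, $\|Q-Q_*\|\le\epsilon/3$, which makes $Q$ an $\epsilon$-basis.

*Rounds and messages.* An owner obtains the inner products of its column with all others by summing along a breadth-first search tree that covers the support. With at most $\kappa$ columns, all of these sums can run in parallel, using $O(\kappa^2)$ numbers per message.

Let the *record* of a token consist of its name, its row of $V^TV$, its distances to the tokens within distance $r$, and its $O(\log n)$ random choices for the calls to [17]. This amounts to $O(\kappa)$ numbers. The coefficients expressing $U_j$ in terms of $V_j$ can be chosen as a fixed function of $V_j^TV_j$. Steps 2–4 then depend only on the records, and they express $Q_0$ as $V$ times a matrix of coefficients. The coefficients needed by a node are determined by the records within distance $O(r\kappa^{1/4}\log^3n)$. Flooding the records to this distance uses $O(\kappa^2)$ numbers per message.

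The entries of $K_1$ vanish between owners more than $O(R)$ apart. Flooding its rows to distance $O(R\log(1/\epsilon))$ thus lets each node compute its row of $Q$.

Since $r=O(\gamma^{-1}\log^3(n/\epsilon))$ and $\kappa=O(k\log n)$, the claimed bounds follow. The nodes stop at the stated time and truncate any oversized message, which matters only if a random step has failed. There are five random steps, namely one use of Lemma 8 and four of Lemma 9, so the failure probability is at most $5n^{-2}\le1/n$. □

## 5. Conclusions

When the gap is constant and its location is known, and the basis vectors may carry arbitrary labels, the worst-case round complexity of computing an orthonormal basis of the top $k$ eigenspace is $k^{1/4}$, up to polylogarithmic factors in $n$. In this setting, the mixing time in the bound of [1] can be replaced by $k^{1/4}\operatorname{polylog}n$, and the exponent cannot be lowered.

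Our upper bound concerns communication only. The proof of Lemma 6 gives neither values for $s,m,t$ nor an effective procedure for evaluating the rule. An explicit rule running in polynomial time would be needed for a practical algorithm.

We also have not determined the optimal dependence on $\gamma$ when the gap is small, or the number of rounds needed when messages are limited to $O(\log n)$ bits.
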